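# On Learning Rectangles from Multiple Instances by Ranking Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Auer showed that $d$-dimensional axis-parallel rectangles can be learned in nearly linear time from $O\big(\frac{d^2r}{\epsilon^2}\log\frac{2d+2}{\delta}\big)$ examples, where an example consists of $r$ independent instances and its label only tells whether some instance lies in the target. We give a simpler proof by means of a different algorithm. It ranks the coordinate halfspaces by a ratio of two counts and deletes them in this order, stopping before too many positive held-out examples are lost. The probability of a negative instance, which the earlier proof has to recover through an $r$-th root, is never estimated. The only result we use without proof is the Dvoretzky–Kiefer–Wolfowitz inequality.

**Keywords:** PAC learning, multiple instance problem, axis-parallel rectangles, ranking.

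## 1 Introduction and statement of results

### 1.1 PAC learning from multiple instances

In the PAC model of [Valiant, 1984], a learner sees labeled random instances and must approximate the concept that produced the labels. In the multiple instance model of [Dietterich et al., 1997], labels are attached only to groups of instances. An *example* is a tuple $X=(\mathbf x_1,\dots,\mathbf x_r)$ of points of $\mathbf R^d$. A set $C\subseteq\mathbf R^d$ labels $X$ *positive* if some $\mathbf x_j$ lies in $C$, and *negative* otherwise.

Our targets are the rectangles $C=\prod_{i=1}^d[a_i,b_i]$, and all instances are drawn independently from one unknown distribution $D$. Throughout, $0<\epsilon,\delta<1$.

**Definition 1.1** *A hypothesis $\hat C\subseteq \mathbf R^d$ is $\epsilon$-accurate if $\hat C$ and $C$ label an example drawn from $D^r$ differently with probability less than $\epsilon$. An algorithm learns a class from $m$ examples with accuracy $\epsilon$ and confidence $\delta$ if the following holds for every $D$ and every $C$ in the class: given $m$ independent examples from $D^r$ labeled by $C$, it outputs an $\epsilon$-accurate hypothesis with probability at least $1-\delta$.*

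### 1.2 Previous and new results

An efficient algorithm for product distributions was given in [Long and Tan, 1996]. For arbitrary $D$, [Auer et al., 1997] obtained the sample size $O\big(\frac{d^2r^2}{\epsilon^2}\log\frac d\delta\big)$. By a reduction to statistical queries, [Blum and Kalai, 1998] saved a factor of $r$ at the price of a $\log\log\frac r\epsilon$ term. Auer removed this term.

**Theorem 1.2 ([Auer, 2000, Theorem 1.6])** *For the rectangles $\prod_{i=1}^d[0,b_i]$, accuracy $\epsilon$ and confidence $\delta$ are achievable with $m=38^2\cdot32\cdot\frac{d^2r}{\epsilon^2}\log\frac{2d+2}{\delta}$ examples in time $O(drm\log m)$.*

We prove the following statement. It contains Theorem 1.2, since $38^2\cdot 32=46208$.

**Theorem 1.3** *There is an algorithm which, for every*
$$m\ \ge\ 6000\,\frac{d^2r}{\epsilon^2}\,\ln\frac{2d+2}{\delta},$$
*learns the class of all rectangles $\prod_{i=1}^d[a_i,b_i]$ from $m$ examples with accuracy $\epsilon$ and confidence $\delta$, in time $O(drm\log m)$.*

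Auer's proof is the closest to ours, and it is the only earlier proof of this bound known to us. It estimates the probability $p$ of a negative instance by the $r$-th root of the frequency of negative examples. This requires a perturbation bound for the root, the propagation of that error into the estimated masses, and a comparison of an estimated cut-off with the ideal one. The algorithm also needs a separate branch for the case that negative examples are rare.

None of these steps occurs below. We use only the *order* of the halfspaces, which can be found without knowing $p$. It then suffices that a good cut-off exists, so the analysis may define one in terms of the true $p$. The algorithm takes its own cut-off from an order statistic of held-out data.

Several ingredients are known.

- Comparing all instances with those from negative examples is the basis of the earlier work, in particular of [Blum and Kalai, 1998] and [Auer, 2000]. From the latter we also keep the passage from instance error to example error, and the observation that rare negative examples may be ignored.
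- In learning from positive and unlabeled data, it is known that ranking does not require the mixture proportion [Elkan and Noto, 2008], [Blanchard et al., 2010]. Confidence bounds on a ratio like ours are used to estimate that proportion in [Blanchard et al., 2010] and [Garg et al., 2021]. We use the opposite, optimistic end of the confidence interval, as bandit algorithms do [Auer et al., 2002].
- Handling an unknown noise rate by testing candidate hypotheses appears in [Kearns, 1998]. Thresholding a score at a held-out order statistic is standard in Neyman–Pearson classification [Tong et al., 2018].

**Remark 1.4** *The smaller constant is incidental. It comes mainly from using the sharp form of the Dvoretzky–Kiefer–Wolfowitz inequality.*

## 2 A ranking algorithm for learning rectangles from multiple instances

### 2.1 Basic idea

By a *halfspace* we mean a set $\{\mathbf x:x_i>t\}$ or $\{\mathbf x:x_i<t\}$ with $t\in\mathbf R$. Halfspaces come in $2d$ directions, and those of one direction are nested. Write $C^c=\mathbf R^d\setminus C$ and $p=D(C^c)$, so that an example is negative with probability $q=p^r$. For every halfspace $H$,
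$$D(H)=p\,D(H\mid C^c)+D(H\cap C).$$
Thus the ratio $D(H)/D(H\mid C^c)$ is smallest for the halfspaces that miss $C$. We therefore delete halfspaces in increasing order of an empirical version of this ratio.

Let
$$k=\lfloor m/2\rfloor,\qquad n=rk,\qquad s=\frac{\epsilon k}{60d}.$$
Let $S_1$ consist of the first $k$ examples and $S_2$ of the next $k$. All counts are taken with multiplicity. The algorithm has two steps.

**Ranking.** Let $A(H)$ be the number of instances of $S_1$ in $H$, and let $N(H)$ be the number of these that belong to negative examples. Put
$$\rho(H)=\frac{A(H)-s}{N(H)+s},\qquad \sigma(\mathbf x)=\min\{\rho(H):\mathbf x\in H\}.$$
The minimum exists because $\rho$ takes finitely many values.

**Stopping.** Put $Z(X)=\max_j\sigma(\mathbf x_j)$ for a positive example $X$, and $Z(X)=\infty$ for a negative one. Let $\theta$ be the $\lceil \epsilon k/2\rceil$-th smallest of the $k$ values of $Z$ on $S_2$. Output
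$$\hat C=\{\mathbf x:\sigma(\mathbf x)\ge\theta\}.$$

The set $\hat C$ is what remains after all halfspaces with $\rho(H)<\theta$ are deleted. Hence it is a rectangle, possibly empty or unbounded.

### 2.2 Bounding the error of $\hat C$

Let $k_-$ be the number of negative examples in $S_1$. We call the sample *typical* if
$$|A(H)-nD(H)|\le s, \tag{1}$$
$$|N(H)-rk_-D(H\mid C^c)|\le s, \tag{2}$$
$$|k_--qk|\le s, \tag{3}$$
$$\big|\#\{X\in S_2: X\in E\}-kD^r(E)\big|\le s \tag{4}$$
for all halfspaces $H$ and all events $E$ of the form $\{Z<t\}$ or $\{Z\le t\}$ with $t\le\infty$. Condition (2) is void if $k_-=0$.

The first lemma shows that the ranking has a good cut-off, and the second shows that the stopping rule does well enough without knowing it.

**Lemma 2.1** *If the sample is typical and $q>\epsilon/5$, then there is a real $\lambda$ such that $B=\{\mathbf x:\sigma(\mathbf x)>\lambda\}$ satisfies $B\subseteq C$ and $D(C\setminus B)\le\frac{\epsilon p}{5rq}$.*

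**Proof.** By (3), $k_-\ge qk/2$. Hence $\lambda=pk/k_-$ satisfies $1+\lambda\le 3p/q$. Since $\lambda rk_-=np$, conditions (1) and (2) give
$$|A(H)-\lambda N(H)-nD(H\cap C)|\le(1+\lambda)s .$$
By definition, $\rho(H)\le\lambda$ means $A(H)-\lambda N(H)\le(1+\lambda)s$. Therefore
$$H\cap C=\emptyset\quad\Longrightarrow\quad\rho(H)\le\lambda\quad\Longrightarrow\quad D(H\cap C)\le 2(1+\lambda)s/n .$$

The complement of $B$ is the union of the halfspaces with $\rho(H)\le\lambda$. Every point outside $C$ lies in a halfspace that misses $C$, so the first implication gives $B\subseteq C$. Within one direction the halfspaces are nested, so the bound in the second implication also holds for their union. Summing over the $2d$ directions,
$$D(C\setminus B)\le\frac{4d(1+\lambda)s}{n}=\frac{(1+\lambda)\epsilon}{15r}\le\frac{\epsilon p}{5rq}.\qquad\square$$

**Lemma 2.2** *If the sample is typical, then $\hat C$ is $\epsilon$-accurate.*

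**Proof.** An example is positive and misclassified by $\hat C$ exactly if $Z<\theta$. Fewer than $\epsilon k/2$ examples of $S_2$ have this property, so by (4) its probability is less than $\epsilon/2+\epsilon/60$. Negative examples add at most $q$ to the error, and we are done if $q\le\epsilon/5$.

Otherwise take $\lambda$ and $B\subseteq C$ from Lemma 2.1. The event $Z\le\lambda$ says that the example has no instance in $B$ but is not negative. Using $e^u-1\le 2u$ for $0\le u\le1$,
$$D^r\{Z\le\lambda\}=\big(p+D(C\setminus B)\big)^r-p^r\le q\big(e^{\epsilon/(5q)}-1\big)\le\frac{2\epsilon}5 .$$
By (4), at most $2\epsilon k/5+s<\epsilon k/2$ examples of $S_2$ have $Z\le\lambda$. Thus $\theta>\lambda$ and $\hat C\subseteq B\subseteq C$, so no negative example is misclassified. $\square$

It remains to see that most samples are typical. We use the following classical inequality.

**Theorem 2.3 ([Dvoretzky et al., 1956], [Massart, 1990])** *Let $Y_1,\dots,Y_\ell$ be independent real random variables with an arbitrary common distribution $P$, and let $s>0$. With probability at least $1-2e^{-2s^2/\ell}$, every half-line $I$ satisfies $|\#\{j:Y_j\in I\}-\ell P(I)|\le s$.*

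The usual statement concerns the half-lines $(-\infty,t]$. The other open and closed half-lines follow by taking limits and complements.

**Lemma 2.4** *For $m$ as in Theorem 1.3, the sample is typical with probability at least $1-\delta$.*

**Proof.** We apply Theorem 2.3 a total of $2d+2$ times, each time with $\ell\le n$.

- For (1), apply it to each of the $d$ coordinates of the instances of $S_1$.
- For (2), condition on the labels of $S_1$. An example is negative exactly if it lies in the product set $(C^c)^r$, so the $rk_-$ instances of the negative examples are independent with distribution $D(\cdot\mid C^c)$. Apply it to each of their $d$ coordinates.
- For (3), apply it to the labels of $S_1$, coded as $0$ and $1$.
- For (4), condition on $S_1$, which fixes the function $Z$. Apply it to the values of $Z$ on $S_2$, with $\infty$ coded as a number above all values of $\sigma$.

Let $L=\ln\frac{2d+2}\delta\ge\ln4$. Since $2k\ge m-1\ge5400\,d^2rL/\epsilon^2$,
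$$\frac{2s^2}{n}=\frac{2k\epsilon^2}{3600\,d^2r}\ge\frac32L\ge L+\ln 2 .$$
So each application fails with probability at most $e^{-L}=\frac{\delta}{2d+2}$. $\square$

### 2.3 Run time, Proof of Theorem 1.3

As usual, comparisons and arithmetic operations have unit cost. Consider the halfspaces $\{x_i>t\}$; the opposite direction is symmetric. The sorted $i$-th coordinates of the instances of $S_1$ cut the $t$-axis into at most $n+1$ intervals, and $\rho\{x_i>t\}$ is constant on each. One scan finds these constants and their prefix minima.

The minimum of $\rho$ over the halfspaces of this direction that contain a given point is one of the prefix minima, and binary search locates it. Hence $\sigma$ can be evaluated at all $n$ instances of $S_2$ in time $O(dn\log n)$, including the sorting. Sorting the values of $Z$ then gives $\theta$. Finally, the upper boundary of $\hat C$ in coordinate $i$ is $\inf\{t:\rho\{x_i>t\}<\theta\}$, with $\inf\emptyset=\infty$. It is found by one more scan.

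**Proof of Theorem 1.3.** By Lemmas 2.2 and 2.4, $\hat C$ is $\epsilon$-accurate with probability at least $1-\delta$. Since $n\le rm\le m^2$, the run time is $O(dn\log n)=O(drm\log m)$. $\square$

## 3 Conclusion

Auer's sample and time bounds can be reached without estimating the probability of a negative instance. One ratio ranks the halfspaces of all directions on a common scale, which leaves only a single threshold to be learned. We have not improved the order of the sample size, and the argument does not decide whether efficient learning needs the factor $d^2r/\epsilon^2$.
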